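# Minimizing Sums of Truncated Convex Functions without Conditions on the Truncation Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Jiang minimize a sum of $n$ truncated convex functions in low dimension by enumerating the pieces cut out by the truncation boundaries. Their polynomial bound requires that these boundaries meet only a bounded number of times. We remove this requirement in every fixed dimension $d\ge2$. If the curvature of each function is within a factor $\kappa$ of a given quadratic form, a global minimizer can be found by solving $n^{O(1)}\kappa^{(d-1)/2+\eta}$ convex problems, for any fixed $\eta>0$, even when there are $2^n$ pieces. For arbitrary convex functions, relative error $\varepsilon$ takes $n^{O(d)}\varepsilon^{-(d-1)/2}$ convex problems, up to logarithmic factors. In both results the exponent $(d-1)/2$ is optimal. We also show that the general problem is NP-hard already in the plane, where it requires $\Theta(2^n)$ calls to a convex solver.

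## 1 Introduction

Capping a convex loss limits the influence of any single observation. Capped losses and penalties are therefore common in outlier detection and signal restoration. They lead to the non-convex objective

$$F(x)=\sum_{i=1}^n\min\{f_i(x),\lambda_i\},\tag{1}$$

where each $f_i:\mathbb R^d\to\mathbb R$ is convex and $\lambda_i\in\mathbb R$.

Liu and Jiang (2019) proved that minimizing (1) is NP-hard when $d$ is part of the input. For small $d$ they gave an exact algorithm that solves one convex problem for each piece of the partition formed by the sets $\{f_i\le\lambda_i\}$. In the plane it is polynomial when any two boundaries have $O(1)$ computable intersection points, and it takes $O(n^2\log n)$ time for positive definite quadratics. Lauer (2018) used a related enumeration for saturated regression losses, and Vigneron (2010) gave approximation schemes for sums of algebraic functions of bounded complexity. These methods all rely on boundaries of a simple shape.

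For general convex functions, the exact methods of Barratt, Angeris and Boyd (2020) and Van Dessel and Glineur (2024, 2025) are enumerative or mixed-integer, and have no polynomial bound. Van Dessel and Glineur (2024) note that exponential enumeration seems unavoidable for $d>2$. Their examples with exponentially many pieces (2025) have $d\ge n$. The hardness reduction of Barratt et al. also uses unbounded dimension.

In this paper we replace conditions on the boundaries by a condition on curvature. Suppose that each $f_i$ is differentiable and bounded below, and that we know $\kappa\ge1$ and positive semidefinite matrices $A_i$ with

$$\tfrac12h^TA_ih\le f_i(x+h)-f_i(x)-\nabla f_i(x)^Th\le\tfrac\kappa2h^TA_ih\qquad\text{for all }x,h.\tag{2}$$

Quadratics are the case $\kappa=1$. The $A_i$ may be singular and may have unrelated scales and shapes. We prove three results.

1. Under (2), a global minimizer can be found with $n^{O(1)}\kappa^{(d-1)/2+\eta}$ convex subproblems. Without a convex solver, error $\tau$ can be reached from function values in time polynomial in $n$, $\kappa$ and $\log(1/\tau)$. This is our main result (Proposition 3.5).
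2. For arbitrary convex $f_i$ on a bounded domain there is an approximation scheme whose cost grows as $\varepsilon^{-(d-1)/2}$, up to logarithms (Proposition 3.6).
3. Neither exponent can be lowered below $(d-1)/2$, and without a bound on $\kappa$ the exact problem is intractable already for $d=2$ (Propositions 3.1 and 3.7).

The idea is that a global minimizer keeps a margin from the sets it does not belong to. Its piece can then be recovered from a constant number of approximate distances and one approximate direction. We enumerate these data instead of the pieces.

Section 2 gives applications. Section 3 presents the algorithms and their complexity, and Section 4 discusses what remains open. All proofs are in the supplementary materials.

## 2 Applications

### 2.1 Outlier detection with non-quadratic losses

Consider regression with vector responses $y_i$, design matrices $X_i$ and losses $f_i(\beta)=\ell_i(y_i-X_i\beta)$. Suppose that the eigenvalues of $\nabla^2\ell_i$ lie in $[\mu_i,\kappa\mu_i]$ with $\mu_i>0$. Then (2) holds with $A_i=\mu_iX_i^TX_i$. The number of subproblems in Proposition 3.5 thus depends on the losses only through $\kappa$, and does not depend on the design. Even for small $\kappa$, enumeration of the pieces can take exponential time.

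**Example 2.1.** Let $d=2$, $\lambda_i=1/2$ and $f_i(x)=|x|^2/2+4^{-i}\sin(2^i\pi x_1)/30$. Then (2) holds with $\kappa=2$. On the unit circle, the sign of $f_i-\lambda_i$ at a non-dyadic $x_1\in(0,1)$ is determined by the $i$-th binary digit of $x_1$. Hence all $2^n$ pieces occur, while our algorithm is polynomial in $n$.

Proposition 3.4 also covers truncated smooth losses with a ridge penalty, such as the multinomial logistic loss. For any nonnegative convex losses and truncation levels, Proposition 3.6 gives a $(1+\varepsilon)$-approximation.

### 2.2 Placement with graded coverage

Suppose that a facility at $x$ gives client $i$ the benefit $\max\{u_i(x),0\}$, where $u_i$ is concave. Maximizing the total benefit is problem (1) with $f_i=-u_i$ and $\lambda_i=0$. Proposition 3.6 finds a location with at least $1-\varepsilon$ times the optimal benefit, whatever the shapes of the service regions.

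## 3 Methods

We begin by strengthening the hardness result of Liu and Jiang from unbounded dimension to dimension two. On the line there are only $O(n)$ pieces, so this is the first dimension in which enumeration can fail.

**Proposition 3.1.** *Let $d=2$.*

*(a) For every $n\ge2$ there is a function (1) with exactly $2^{n-1}$ global minimizers. No function (1) has more than $2^n-1$ strict local minimizers.*

*(b) Deciding whether $\min F<0$ is NP-hard when the convex functions are given by programs that compute exact values and subgradients at rational points in polynomial time.*

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $F^*$ for the minimum of $F$. Implied constants may depend on $d$ and on a fixed $\eta\in(0,1]$. Put

$$F_I=\sum_{i\in I}f_i+\sum_{i\notin I}\lambda_i,\qquad I(x)=\{i:f_i(x)\le\lambda_i\}.$$

Then $F\le F_I$ for every $I$, and $F(x)=F_{I(x)}(x)$. As Liu and Jiang observed, it therefore suffices to minimize $F_I$ over a list of sets that includes $I(x^*)$ for a minimizer $x^*$.

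Like them, we treat convex minimization as a primitive. A *call* is one of the following.

* An *evaluation* returns the value and a subgradient of every $f_i$ at a chosen point.
* A *convex subproblem* minimizes a linear function over a chosen convex set $Z$, subject to $f_i(y_i)\le c_i$ for all $i$. Here $y_i\in\mathbb R^d$ and $c_i\in\mathbb R$ are among the variables. It returns a minimizer or reports that there is none.

When several answers are valid, any of them may be returned. In our algorithms, $Z$ is described by $O(n)$ linear and second-order cone constraints, together with the domain constraint if there is one. Their real arithmetic operations obey the same bounds as their calls.

### 3.2 The general reconstruction step

Consider at most $n$ nonempty closed convex sets $C_j$, with distance functions $\delta_j(x)=\operatorname{dist}(x,C_j)$. We want to learn which of them contain an unknown target $\bar x$. Let

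$$r_j=\delta_j(\bar x),\qquad E=\{j:r_j>0\}.$$

For $j\in E$ let $\nu_j$ be the unit vector $\nabla\delta_j(\bar x)$, and otherwise let $\nu_j=0$. By convexity,

$$\delta_j(w)\ge r_j+\nu_j^T(w-\bar x)\qquad\text{for all }j,w.\tag{3}$$

The step takes as input a compact convex set $Q$, an index set $J$, an element $o\in J$, numbers $t_j,s_j\ge0$ for $j\in J$, a vector $z$ and a flag $\mu\in\{0,1\}$. It first computes the minimum $\Psi^*$ over $Q$ of

$$\Psi(w)=\sum_j\delta_j(w)+4n(\delta_o(w)-t_o)_++\tfrac\mu2|w|^2-z^Tw.$$

With $e=5ns_o$, it then finds $w\in Q$ such that

$$\Psi(w)\le\Psi^*+e,\qquad \delta_j(w)\le t_j+s_j,\qquad \Psi(w)-\delta_j(w)\le\Psi^*+e-t_j\qquad(j\in J).\tag{4}$$

The last constraint is a convex substitute for a lower bound on $\delta_j(w)$. Every expression here is nondecreasing in the distances. We may therefore replace $\delta_j(w)$ by $|w-y_j|$ with $y_j\in C_j$. For the sublevel sets used below, both operations are convex subproblems.

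**Proposition 3.2.** *Let $o\in E$, and assume $|\bar x|\le1$ if $\mu=1$. There is a vector $\bar z$ of norm $2n$, depending only on $\bar x$, $o$, $\mu$ and the sets $C_j$, with the following property. Suppose that $\bar x\in Q$, that $t_j\le r_j\le t_j+s_j$ for $j\in J$, and that*

$$|z-\bar z|\operatorname{diam}Q\le s_o\ \text{ if }\mu=0,\qquad |z-\bar z|^2\le2s_o\ \text{ if }\mu=1.$$

*Then (4) is feasible, and every solution satisfies*

$$\delta_j(w)\le10ns_o\quad(j\notin E),\qquad |\nu_j^T(w-\bar x)|\le s_j+15ns_o\quad(j\in J).$$

We will take $z$ from a net on a sphere, which is the source of the exponent $d-1$. This device is adapted from Dudley's (1974) approximation of convex bodies.

The next result shows that a single set $J$ of constant size serves at every scale. Its proof uses bases of maximum volume, also known as barycentric spanners (Awerbuch and Kleinberg, 2008).

**Proposition 3.3.** *Let $K\ge1$ and $M=(32dK)^\eta$. There is $J\subseteq E$ with $|J|\le d^2(1+1/\eta)$ such that, for all $\sigma>0$ and all $h$ with $|h|\le4K\sigma$,*

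$$|\nu_j^Th|\le\frac{r_j+\sigma/M}{8d}\ \text{ for all }j\in J\quad\Longrightarrow\quad|\nu_j^Th|\le\frac{r_j+\sigma}8\ \text{ for all }j\in E.$$

### 3.3 Exact minimization in low-dimensional settings

We first treat objectives with an untruncated term. Algorithm S1 keeps a superset of the target's index set and uses the reconstruction step to delete wrong indices.

**Proposition 3.4.** *Let $d\ge1$ and $G=g_0+\sum_{j=1}^n\min\{g_j,0\}$, where all $g_j$ are convex and differentiable on $\mathbb R^d$. Suppose that $g_0$ is $1$-strongly convex and that $g_0+\dots+g_n$ has an $L$-Lipschitz gradient, with $L$ known. With $N=O(n^{O(d^3/\eta)}L^{(d-1)/2+\eta})$ calls one can compute a list $\mathcal L$ of at most $N$ points such that*

$$\operatorname{dist}(x,\mathcal L)\le12\sqrt{nL\,(G(x)-\min G)}\qquad\text{for all }x.$$

*In particular, $\mathcal L$ contains every global minimizer.*

A change of coordinates reduces (2) to this case. The distance bound also shows that near-optimal points form few clusters, so a simple grid refinement is efficient.

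**Proposition 3.5.** *Assume (2).*

*(a) A global minimizer of $F$ on $\mathbb R^d$ can be found deterministically with $O(n^{O(d^3/\eta)}\kappa^{(d-1)/2+\eta})$ calls.*

*(b) Suppose we know $R$ such that some minimizer satisfies $x^{*T}(\sum_iA_i)x^*\le R^2$. For any $\tau>0$, a point with $F(x)\le F^*+\tau$ can be found with $O((n\kappa)^{O(1)}\log(2+R^2/\tau))$ function values and arithmetic operations, and no convex subproblems.*

### 3.4 Extension to arbitrary convex functions

Now drop (2), and minimize $F$ over a known compact convex set $X$ with nonempty interior. Let $m_i=\min_Xf_i$. The trivial bounds on $F$ are

$$F_{\rm low}=\sum_i\min\{m_i,\lambda_i\},\qquad F_{\rm up}=\sum_i\lambda_i.$$

**Proposition 3.6.** *For arbitrary convex $f_i$ and $0<\varepsilon<1$, a deterministic algorithm with $O(n^{O(d)}\varepsilon^{-(d-1)/2}\log^{d+1}(2/\varepsilon))$ calls finds $x\in X$ such that*

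$$F(x)-F^*\le\varepsilon\min\{F^*-F_{\rm low},\ F_{\rm up}-F^*\}.\tag{5}$$

The number of calls does not depend on Lipschitz constants or on the size of $X$.

### 3.5 Complexity analysis

The following lower bounds hold even for randomized algorithms that succeed with probability $1/2$, and for arbitrary convex sets $Z$ in the subproblems.

**Proposition 3.7.** *Fix $d\ge2$ and constants $c,\eta>0$.*

*(a) No algorithm finds a global minimizer under (2) with $O(n^c\kappa^{(d-1)/2-\eta})$ calls.*

*(b) No algorithm achieves (5) on the unit ball with $O(n^c\varepsilon^{-(d-1)/2+\eta})$ calls.*

*(c) For $d=2$ and unrestricted $\kappa$, finding a global minimizer requires at least $2^{n-2}-1$ calls, even if every $f_i$ is strongly convex with Lipschitz gradient.*

Minimizing every $F_I$ takes $2^n$ calls, so (c) is sharp up to a constant factor.

## 4 Discussion

In fixed dimension, the cost of minimizing (1) is controlled by conditioning and accuracy, however many pieces there are. The optimal exponent is $(d-1)/2$ for both.

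Our powers of $n$ are large and have not been optimized. For quadratics, the algorithm of Liu and Jiang remains faster. Propositions 3.5(a) and 3.6 count exact convex subproblems, and we have not analyzed their bit complexity. It remains open whether the factor $\kappa^\eta$ can be removed, and whether the power of $n$ can be lowered to $d$.

# Supplementary Materials

## S1 Supplementary texts

### S1.1 The algorithm of Section 3.3

Let $C_j=\{g_j\le0\}$ for $j\ge1$, and discard the indices with $C_j=\emptyset$. Write $G_I=g_0+\sum_{j\in I}g_j$, and let $x_I$ be its minimizer. Set

$$K=4\sqrt{nL},\qquad M=(32dK)^\eta,\qquad\theta=\frac1{128dn}.$$

A *guess* consists of:

* a set $J$ of at most $1+d^2(1+1/\eta)$ indices, and an element $o\in J$;
* a point $z$ of a fixed $\theta/(4KM)$-net on the sphere of radius $2n$;
* for each $j\in J$, a round number (or "never") and an integer $0\le i_j\le\lceil\log_{1+\theta}(1+4KM/\theta)\rceil$.

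**Algorithm S1.** Put $x_I$ into $\mathcal L$, where $I$ is the set of all indices. For every guess, start from this $I$ and from $t_j=0$ for $j\in J$, and repeat the following *stage*.

1. Add $x_I$ to $\mathcal L$. Compute $\beta_j=\delta_j(x_I)+n|\nabla g_j(x_I)|$ for $j\in I$.
2. Go through the positive numbers $\sigma=4\beta_j2^{-i}$, for $j\in I$ and $0\le i\le\lceil\log_2(16nLK)\rceil$, in decreasing order. For each one perform a *round*:
   * For each $j\in J$ whose round number is the current one, set $t_j=(\delta_j(x_I)+2K\sigma)(1+\theta)^{-i_j}$.
   * Run the reconstruction step with $\mu=0$, $s_j=\theta(t_j+\sigma/M)$ and $Q$ the ball of radius $2K\sigma$ about $x_I$. Use all the sets $C_j$, including those already deleted from $I$. If (4) is infeasible, abandon the guess.
   * If some $j\in I$ have $\delta_j(w)>\sigma/2$, delete them from $I$ and begin a new stage.
3. If no round deletes an index, go on to the next guess.

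Rounds are numbered consecutively within a guess. There are at most $n+1$ stages, and hence $O(n^2\log(2nL))$ rounds.

### S1.2 The hard instances

Fix $d\ge2$ and integers $k,m\ge1$. Set

$$n=(d-1)km+1,\qquad W=n+2,\qquad B=64W,\qquad S=\Big\{\sum_{l=1}^ka_lB^{-l}:a_l\in\{0,\dots,m\}\Big\}.$$

**A function that vanishes on $S$.** Let $\operatorname{saw}$ be the $1$-periodic function equal to $u-8\operatorname{sign}(u)(|u|-\frac14)_+^2$ on $[-\frac12,\frac12]$. It is continuously differentiable and equals $u$ for $|u|\le\frac14$. It satisfies $|\operatorname{saw}|\le\frac12$, $|\operatorname{saw}'|\le3$ and, piecewise, $|\operatorname{saw}''|\le16$. For $1\le l\le k$ and $1\le a\le m$ define

$$\phi_{l,a}(u)=WB^{-l}\Big[(a-\tfrac12)B^{-l}-B^{1-l}\operatorname{saw}(B^{l-1}u)\Big],\qquad H(u)=\frac W2u^2+\sum_{l,a}\min\{\phi_{l,a}(u),0\}.$$

Then $|\phi_{l,a}'|\le1$ and $|\phi_{l,a}''|\le\frac14$. We claim that $H\ge0$, with equality exactly on $S$.

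Fix $u$ and let $p_0=0$. If $|u-p_{l-1}|\le B^{1-l}/4$, let $p_l$ be a point of $\{p_{l-1}+aB^{-l}:0\le a\le m\}$ nearest to $u$. In this case, since $B^{l-1}p_{l-1}$ is an integer,

$$\phi_{l,a}(u)=\frac W2\Big[(u-p_{l-1}-aB^{-l})^2-(u-p_{l-1}-(a-1)B^{-l})^2\Big].$$

These numbers increase with $a$, so the negative ones sum to $\frac W2[(u-p_l)^2-(u-p_{l-1})^2]$.

If the recursion reaches $p_k$, then $H(u)=\frac W2(u-p_k)^2$ with $p_k\in S$. For $u\in S$ the recursion follows the digits of $u$, so it ends at $p_k=u$. If it stops at some $l<k$, then $|u-p_l|>B^{-l}/4$. Each term at a level $l'>l$ is at least $-WB^{1-2l'}/2$, and so $H(u)\ge WB^{-2l}(1/32-m/B)>0$. This proves the claim.

**Convex summands.** Write $x=(u,v)\in\mathbb R^{d-1}\times\mathbb R$ and $t=|u|^2/2-v$. Let $\chi(t)=t+t^2/4$ for $t\ge-1$, and $\chi(t)=t/2-1/4$ otherwise. Then $\chi(t)\ge t$, and $\chi(t)-t/2$ is convex and nondecreasing. Hence the $n$ functions

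$$f_{i,l,a}(x)=\chi(t)+\phi_{l,a}(u_i)\qquad(1\le i<d,\ 1\le l\le k,\ 1\le a\le m),$$

$$f_0(x)=\chi(t)+2nt_++(n+1)v+\tfrac12|u|^2=\tfrac W2|u|^2+n|t|+\chi(t)-t$$

are convex. Truncate each $f_{i,l,a}$ at $0$, and truncate $f_0$ at $3n$.

Let $X$ be the unit ball. On $X$ we have $|t|\le1$ and $f_0\le3n$. Applying $\min\{\chi(t)+\phi,0\}\ge\min\{\phi,0\}-|t|$ to the other $n-1$ terms gives

$$F(x)\ge\sum_{i<d}H(u_i)+|t|\quad\text{on }X,\qquad\text{with equality if }t=0.$$

Thus $F\ge0$ on $X$, and its zeros there are the $(m+1)^{(d-1)k}$ points $(s,|s|^2/2)$ with $s\in S^{d-1}$. They lie in the interior of $X$, because $|s|\le2m\sqrt{d-1}/B<1/32$.

**Hidden wells.** Let $b=B^{-k}$ and $\gamma=b^2/128$. For $s\in S^{d-1}$ put

$$\psi_s(u)=\gamma\,(1-16|u-s|^2/b^2)_+^2,\qquad U_s=\{(u,v):|u-s|\le b/4\}.$$

The sets $U_s$ are closed and disjoint. Each $\psi_s$ is continuously differentiable, and its second directional derivatives in unit directions are piecewise at most $1$. The term $|u|^2/2$ of $f_0$ therefore keeps

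$$f_0^T=f_0-\sum_{s\in T}\psi_s$$

convex for every $T\subseteq S^{d-1}$. Let $F^T$ be the objective with $f_0^T$ in place of $f_0$. For $T\ne\emptyset$,

$$\min_XF^T=-\gamma,\qquad F^T\ge0\ \text{ on }X\setminus\bigcup_{s\in T}U_s.\tag{S1}$$

On $X$ we have $|\nabla t|\le\sqrt2$ and $\frac12\le\chi'\le\frac32$, so the subgradients of all these summands have norm at most $\Lambda=10n$. The summands are also $\frac1{12}$-strongly convex on $X$. Indeed, the second derivatives of $\chi(t)$ and of $f_{i,l,a}$ in a direction $h=(h_u,h_v)$ are at least $\frac14|h_u|^2+\frac12(u^Th_u-h_v)^2\ge|h|^2/12$, and $f_0^T-\chi(t)$ is convex.

## S2 Proofs

**Proof of Proposition 3.1.** Use Section S1.2 with $d=2$, $m=1$ and $k=n-1$, and add $\Lambda(|x|^2-1)_+$ to every function. Let $\Pi$ be the projection onto $X$. Since $(|x|^2-1)_+\ge|x-\Pi x|$, the subgradient bound shows that each new function is at least as large at $x$ as at $\Pi x$. Hence $F^T(x)\ge F^T(\Pi x)$.

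For $T=\emptyset$, the global minimizers are therefore exactly the $2^{n-1}$ zeros found above. Conversely, a strict local minimizer $x$ of any function (1) is a strict local minimizer of the convex function $F_{I(x)}$. So $I(x)$ is nonempty and determines $x$. This proves (a).

For (b), take a 3-SAT formula in $k$ variables. Let $T$ consist of the points of $S$ whose digits form a satisfying assignment. Then $\min F^T<0$ exactly when the formula is satisfiable. To evaluate $\sum_{s\in T}\psi_s$ and its derivative at $u$, round $u$ to the nearest multiple of $b$ and test whether that number belongs to $T$. All other terms are explicit, and their constants have $O(k\log(2k))$ bits. Thus values and subgradients are computable in polynomial time. ∎

**Proof of Proposition 3.2.** The vector $\mu\bar x+\sum_j\nu_j+\alpha\nu_o$ has norm at most $2n$ for $\alpha=0$ and at least $2n$ for $\alpha=4n$. Choose $\alpha\in[0,4n]$ for which the norm is $2n$, and call this vector $\bar z$.

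For $w\in Q$ put $h=w-\bar x$ and $D(w)=\sum_j[\delta_j(w)-r_j-\nu_j^Th]$. Every summand is nonnegative by (3). We have

$$4n(\delta_o(w)-t_o)_+\ge\alpha(\delta_o(w)-r_o)\ge\alpha\nu_o^Th,\qquad4n(r_o-t_o)_+\le4ns_o.$$

With the hypothesis on $z$, this gives

$$\Psi(w)-\Psi(\bar x)\ge D(w)+(\bar z-z)^Th+\tfrac\mu2|h|^2-4ns_o\ge D(w)-e.$$

In particular $\Psi(\bar x)\le\Psi^*+e$, so $\bar x$ satisfies (4).

Let $w$ be any solution of (4). Then $\Psi(w)\le\Psi(\bar x)+e$, so $D(w)\le2e$. For $j\notin E$ this gives $\delta_j(w)\le2e$. For $j\in J$, the constraints and $\Psi(w)\ge\Psi^*$ give $t_j-e\le\delta_j(w)\le t_j+s_j$. Since $0\le\delta_j(w)-r_j-\nu_j^Th\le2e$, we obtain $|\nu_j^Th|\le s_j+3e$. ∎

**Proof of Proposition 3.3.** Let $\omega=1/(32dKM)$. For $\tau\ge0$ consider the vectors

$$v_j(\tau)=\frac{\tau}{r_j+\tau}\,\nu_j\qquad(j\in E),$$

together with $\omega$ times the $d$ coordinate vectors. Let $V(\tau)$ be the largest absolute determinant of $d$ of these vectors. Then $V$ is continuous and nondecreasing, with $V(0)=\omega^d$ and $V\le1$.

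For each integer $i\ge0$ such that $V$ attains $\omega^dM^i$, let $\tau_i$ be the first point where it does so. Let $\mathcal B_i$ be a basis attaining $V(\tau_i)$. Necessarily $i\le d\log_M(1/\omega)=d(1+1/\eta)$. The basis $\mathcal B_0$ uses no $v_j$. So the set $J$ of indices used by these bases has the stated size.

Let $\sigma$ and $h$ satisfy the hypothesis. Choose $i$ with $\omega^dM^i\le V(\sigma)<\omega^dM^{i+1}$, so that $\tau_i\le\sigma$. The number $\tau_i(r_j+\sigma/M)/(r_j+\tau_i)$ is a convex combination of $\tau_i$ and $\sigma/M$, and $\omega|h|\le\sigma/(8dM)$. Hence

$$|v^Th|\le\frac{\max\{\tau_i,\sigma/M\}}{8d}\qquad\text{for all }v\in\mathcal B_i.$$

Fix $j\in E$. If $\tau_i\ge\sigma/M$, expand $v_j(\tau_i)$ in $\mathcal B_i$. By Cramer's rule the coefficients have absolute value at most $1$. Thus $|v_j(\tau_i)^Th|\le\tau_i/8$, and so $|\nu_j^Th|\le(r_j+\tau_i)/8\le(r_j+\sigma)/8$.

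If $\tau_i<\sigma/M$, expand $v_j(\sigma)$ in $\mathcal B_i$. The vectors keep their directions and do not shrink as $\tau$ grows. The coefficients therefore have absolute value at most $V(\sigma)/V(\tau_i)\le M$. Thus $|v_j(\sigma)^Th|\le\sigma/8$, which is the required bound. ∎

**Proof of Proposition 3.4.** The first-order Taylor remainders of $g_0,\dots,g_n$ are nonnegative and sum to at most $L|h|^2/2$. So every $g_j$ and every $G_I$ has an $L$-Lipschitz gradient, and $L\ge1$.

Fix a target $\bar x$. Put $\xi=G(\bar x)-\min G$ and $\bar I=\{j:r_j=0\}$. For a set $I\supseteq\bar I$ let $r=\max_{j\in I}r_j$, with $r=0$ if $I$ is empty, and let $\rho=\max\{r,3\sqrt\xi\}$.

*Step 1: $x_I$ is close to $\bar x$.* Every $G_{I'}$ is bounded below by $\min G$. A gradient step therefore gives

$$|\nabla G_{I'}(\bar x)|^2\le2L\,(G_{I'}(\bar x)-\min G).$$

Let $j\in I\setminus\bar I$ and $q=|\nabla g_j(\bar x)|$. Convexity gives $g_j(\bar x)\le qr_j$. Applying the last display to $\bar I$ and to $\bar I\cup\{j\}$ yields

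$$q^2\le4L\xi+4L(\xi+q\rho)\le8L^2\rho^2+4L\rho q.$$

Hence $q\le6L\rho$ and $g_j(\bar x)\le6L\rho^2$. By strong convexity,

$$\tfrac12|x_I-\bar x|^2\le G_I(\bar x)-\min G\le7nL\rho^2,\qquad\text{so}\quad|x_I-\bar x|\le K\rho.\tag{S2}$$

If $r\le3\sqrt\xi$, this is the asserted distance bound. In particular we are done if $E=\emptyset$. It remains to find a guess under which every stage with $r>3\sqrt\xi$ deletes some index but none from $\bar I$.

*Step 2: a suitable scale is tried.* Suppose $r>3\sqrt\xi$, and let $\beta=\max_{j\in I\setminus\bar I}\beta_j$. Step 1 and $K\ge4$ give

$$\beta\le(1+K)r+nL(6+K)r\le4nLKr.$$

In the other direction, strong convexity gives

$$|x_I-x_{\bar I}|\le|\nabla G_{\bar I}(x_I)|=\Big|\sum_{j\in I\setminus\bar I}\nabla g_j(x_I)\Big|\le\beta,\qquad|x_{\bar I}-\bar x|\le\sqrt{2\xi}\le r/2.$$

So $r\le\beta+|x_I-\bar x|\le2\beta+r/2$, that is, $r\le4\beta$. The list of scales therefore contains some $\sigma\in[r/2,r]$. In every round up to and including that one we have $\sigma\ge r/2$, and so $\bar x\in Q$ by (S2).

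*Step 3: the correct guess.* Let $o$ minimize $r_j$ over $E$. Let $J$ consist of $o$ and the set from Proposition 3.3. Let $z$ be a net point nearest to the vector $\bar z$ of Proposition 3.2.

The remaining entries are chosen along the run, which is possible because they have no effect before the round they name. For $j\in J$, name the first round in which $r_j>\theta\sigma/M$. Before that round, $t_j=0\le r_j\le s_j$. In that round,

$$r_j\le\delta_j(x_I)+2K\sigma\le r_j+4K\sigma\le(1+4KM/\theta)\,r_j.$$

So some allowed $i_j$ gives $t_j\le r_j\le(1+\theta)t_j$. Thus $t_j\le r_j\le t_j+s_j$ in every round under consideration. Moreover, $|z-\bar z|\operatorname{diam}Q\le\theta\sigma/M\le s_o$.

*Step 4: the deletions are correct.* Proposition 3.2 applies in each of these rounds. Since $r_o\le r\le2\sigma$, every $j\in\bar I$ has $\delta_j(w)\le30n\theta\sigma<\sigma/2$ and is kept. For $j\in J$, both $s_j$ and $s_o$ are at most $\theta(r_j+\sigma/M)$. Hence

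$$|\nu_j^T(w-\bar x)|\le16n\theta\,(r_j+\sigma/M)=\frac{r_j+\sigma/M}{8d}.$$

By Proposition 3.3 and (3), every $j$ with $r_j\ge\sigma$ has $\delta_j(w)\ge3r_j/4>\sigma/2$. A deletion therefore occurs no later than the round with $\sigma\in[r/2,r]$. This proves the distance bound.

*Step 5: counting.* The net has $O((nKM/\theta)^{d-1})$ points. Each of the $O(d^2/\eta)$ members of $J$ has $O(n^4\log^2(2nL))$ choices of index, round number and integer $i_j$. The total number of calls is therefore

$$O\big(n^{O(d^2/\eta)}L^{(d-1)(1+\eta)/2}\log^{O(1)}(2L)\big).$$

Running the algorithm with $\eta/d$ in place of $\eta$ gives the stated bound. ∎

**Proof of Proposition 3.5.** By (2), $f_i$ is affine on every line parallel to $\ker A_i$. Being bounded below, it is constant on these lines. So $F_I$ is constant along $\ker\sum_{i\in I}A_i$ and strongly convex on the orthogonal complement. Every $F_I$ thus attains its minimum, and so does $F$. Let $x^*$ be a minimizer and $I^*=I(x^*)$.

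(a) Write $A_i=\sum_{l=1}^da_{il}a_{il}^T$. Among the vectors $a_{il}$ with $i\in I^*$, choose a maximum-volume basis of their span. Let $J_0\subseteq I^*$ be the at most $d$ indices it uses, and put $A=\sum_{i\in J_0}A_i$. Each $a_{il}$ with $i\in I^*$ has coefficients in $[-1,1]$ in this basis. The Cauchy–Schwarz inequality gives $a_{il}a_{il}^T\preceq dA$. Hence $A_i\preceq d^2A$ for all $i\in I^*$.

Define

$$G=F_{J_0}+\sum_{j\notin J_0,\ A_j\preceq d^2A}\min\{f_j-\lambda_j,0\}.$$

Then $G\ge F$ and $G(x^*)=F(x^*)$, so every minimizer of $G$ minimizes $F$. The function $G$ is constant along $\ker A$. If $A=0$, the origin minimizes it. Otherwise, restrict $G$ to the range of $A$ and use the norm $\sqrt{x^TAx}$. Proposition 3.4 then applies with $g_0=F_{J_0}$ and $L=nd^2\kappa$. Try all $O(n^d)$ sets $J_0$, and return the listed point with the smallest value of $F$.

(b) Take the correct $J_0$ and coordinates that are orthonormal for this norm. The cube of side $2R$ centered at the origin contains a minimizer $\hat x$ of $G$. Starting from this cube, repeat the following, where $h$ denotes the current side length:

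1. Evaluate $G$ at the centers of the current cubes.
2. Keep the cubes whose value is within $Ldh^2/8$ of the least value found in step 1.
3. Bisect each kept cube in every coordinate.

The point $\hat x$ minimizes some $G_I$ with $G_I(\hat x)=\min G$. Hence $G(x)\le\min G+L|x-\hat x|^2/2$. A current cube containing $\hat x$ thus has center value at most $\min G+Ldh^2/8$, and it is always kept.

It follows that every kept center has value at most $\min G+Ldh^2/4$. By Proposition 3.4 it lies within $6L\sqrt{nd}\,h$ of a fixed set of $N$ points, which we need not compute. So $O(N(L\sqrt n)^d)$ cubes are kept at each level. Stop when $Ldh^2/8\le\tau$, and take the best center.

Do this for every $J_0$, abandon any run that exceeds the bound on the number of cubes, and return the best point found. ∎

**Proof of Proposition 3.6.** Let $x^*$ minimize $F$ on $X$, and put $I^*=I(x^*)$. If $I^*$ is empty, every point of $X$ is optimal, so assume it is not. The algorithm tries all the choices described below, skips those that are degenerate or infeasible, and returns the best point found.

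*Step 1: the scale of the values.* Let

$$\Delta=\min_{x\in X}\max_{i\in I^*}(f_i(x)-m_i).$$

For $i\in I^*$ we have $f_i(x^*)-m_i\le F^*-F_{\rm low}$ and $f_i(x^*)-m_i\le\lambda_i-m_i\le F_{\rm up}-F^*$. It therefore suffices to achieve error $\varepsilon\Delta$. Since $x^*$ minimizes $F_{I^*}$ on $X$, we also have $f_i(x^*)-m_i\le n\Delta$ for $i\in I^*$. By Helly's theorem, $\Delta$ is unchanged when $I^*$ is replaced by a suitable subset of at most $d+1$ indices. This leaves $O(n^{d+1})$ candidates for $\Delta$.

If $\Delta=0$, the sets $\arg\min_Xf_i$ with $i\in I^*$ intersect, and every common point minimizes $F$. Helly's theorem, applied to their intersections with a ball about the origin, shows that some $d+1$ or fewer of them have the same least-norm common point. We include all such points as candidates. From now on let $\Delta>0$.

*Step 2: coordinates.* For an index set $I$ put

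$$P_I=\{x\in X:f_i(x)\le m_i+2n\Delta\text{ for all }i\in I\}.$$

The set $P_{I^*}$ contains $x^*$ and has positive volume. We use the quantitative Helly theorem of Bárány, Katchalski and Pach (1982): a finite family of convex bodies in $\mathbb R^d$ whose intersection has volume $V>0$ has at most $2d$ members whose intersection has volume at most $c_dV$. Hence $\operatorname{vol}P_{I'}\le c_d\operatorname{vol}P_{I^*}$ for some $I'\subseteq I^*$ with $|I'|\le2d$.

We enclose $P_{I'}$ in a parallelotope, following Betke and Henk (1993). For $l=1,\dots,d$, choose a unit vector $u_l$ orthogonal to $v_1,\dots,v_{l-1}$. Find points $p_l^+$ and $p_l^-$ that maximize and minimize $u_l^Tx$ on $P_{I'}$, and put $v_l=p_l^+-p_l^-$. Let $Q\supseteq P_{I'}$ be the intersection of the $d$ resulting slabs.

The matrix $(u_l^Tv_{l'})$ is triangular, with the slab widths on its diagonal. Thus $\operatorname{vol}Q=|\det(v_1,\dots,v_d)|$. Since $P_{I'}$ contains $\frac1d\sum_l[p_l^-,p_l^+]$, we get $\operatorname{vol}P_{I'}\ge d^{-d}\operatorname{vol}Q$. Change coordinates affinely so that $Q$ is an axis-parallel cube inscribed in the unit ball. Then $\operatorname{vol}P_{I^*}$ is at least a positive constant depending only on $d$.

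*Step 3: a target with a margin.* Let $\alpha=\varepsilon/(2n^2)$ and $P'=x^*+\alpha(P_{I^*}-x^*)$. By convexity, $F\le F_{I^*}\le F^*+\varepsilon\Delta$ on $P'$. This set has volume $\Omega(\alpha^d)$ and lies in a cube of side $O(\alpha)$.

Let $C_j=\{x\in Q:f_j(x)\le\lambda_j\}$, discarding empty sets, and consider the shell $\{0<\delta_j\le\rho\}$. At each of its points, the unit vector $\nabla\delta_j$ has inner product at least $1/\sqrt d$ with one of the $2d$ signed coordinate vectors. By convexity, the points associated with one such vector meet each line parallel to it in a set of diameter at most $\rho\sqrt d$. So each shell meets $P'$ in volume $O(\rho\alpha^{d-1})$.

Take $\rho=c\alpha/n$ with a sufficiently small constant $c=c(d)>0$. Then the shells do not cover $P'$. There is thus $\bar x\in P'$ for which every $r_j$ is either $0$ or in $(\rho,2]$.

*Step 4: reconstruction.* If $E=\emptyset$, then $I(\bar x)$ consists of all the retained indices. Otherwise let $o$ minimize $r_j$ over $E$. Let $J$ consist of $o$ and the indices of a maximum-volume basis, for their span, among the vectors $\nu_j/r_j$ with $j\in E$.

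Put $\theta=1/(128dn)$. For $j\in J$ choose $t_j\in\{\rho(1+\theta)^i:i\ge0\}$ with $t_j\le r_j\le(1+\theta)t_j$, and set $s_j=\theta t_j$. Take $\mu=1$, and let $z$ be nearest to $\bar z$ in a $\sqrt{2\theta\rho}$-net on the sphere of radius $2n$.

Proposition 3.2 gives $|\nu_j^T(w-\bar x)|\le r_j/(8d)$ for $j\in J$. Expanding in the basis gives $|\nu_j^T(w-\bar x)|\le r_j/8$ for all $j\in E$. By (3), $\delta_j(w)\ge7t_o/8$ for $j\in E$, whereas $\delta_j(w)\le10n\theta t_o<t_o/2$ for $j\notin E$. Therefore

$$I(\bar x)=\{j:\delta_j(w)\le t_o/2\}.$$

A minimizer $x$ of $F_{I(\bar x)}$ on $X$ satisfies $F(x)\le F(\bar x)\le F^*+\varepsilon\Delta$.

There are $n^{O(d)}$ choices of indices, $O((n\log(2n/\varepsilon))^{d+1})$ choices of the $t_j$, and $O((n/\sqrt{\theta\rho})^{d-1})$ choices of $z$. Each choice costs $O(n)$ calls, which gives the stated bound. ∎

**Proof of Proposition 3.7.** We use the instances $F^{\{s\}}$ of Section S1.2, with $s$ uniform among the $N=(m+1)^{(d-1)k}$ points of $S^{d-1}$. Hiding one small well is a classical device (Nemirovski and Yudin, 1983). Here we must check that a convex subproblem cannot test many wells at once.

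*Step 1: each call tests at most one well.* Fix a valid answer to every call for the instance $T=\emptyset$. We claim that each answer stays valid for $T=\{s\}$ for all but at most one $s$. For evaluations this holds because the $U_s$ are closed and disjoint.

For subproblems, first let $Y\subseteq\mathbb R^{d+1}$ be a convex set disjoint from the epigraph of $f_0$. Suppose that it meets the epigraphs of both $f_0^{\{s\}}$ and $f_0^{\{s'\}}$, where $s\ne s'$. The two meeting points lie over $U_s$ and $U_{s'}$. The segment between them lies in $Y$ and in the epigraph of the convex function $f_0^{\{s,s'\}}$. By connectedness, some point of the segment lies over the complement of $U_s\cup U_{s'}$. That point is in the epigraph of $f_0$, a contradiction. So $Y$ meets at most one of the perturbed epigraphs.

Now let a subproblem have infimum $\zeta\in[-\infty,\infty]$ when $T=\emptyset$. Drop the constraint $f_0(y_0)\le c_0$. Require the objective to be less than $\zeta$ if the infimum was attained, and at most $\zeta$ otherwise. Let $Y$ be the projection of the resulting convex set onto $(y_0,c_0)$. Then $Y$ misses the epigraph of $f_0$.

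The original feasible points stay feasible for $T=\{s\}$. The original answer therefore stays valid whenever $Y$ also misses the epigraph of $f_0^{\{s\}}$. This proves the claim.

Let each instance return the original answer whenever it is valid. Fix the random choices of an algorithm that makes at most $q$ calls. For all but $q$ values of $s$, it behaves as it does for $T=\emptyset$. It therefore identifies $s$ with probability at most $(q+1)/N$. If success determines $s$, then

$$q\ge N/2-1.\tag{S3}$$

*Step 2: approximation determines $s$.* Take $\varepsilon=\gamma/(4n)$. Since $F_{\rm up}-F^*=3n+\gamma$, a point satisfying (5) has negative value. By (S1) it lies in $U_s$, so (S3) applies.

*Step 3: smooth instances.* Put $L=n\Lambda^2/\gamma$, and replace each summand $f$ by its Moreau envelope

$$\tilde f(x)=\min_{w\in X}\big\{f(w)+\tfrac L2|x-w|^2\big\}.$$

This function has an $L$-Lipschitz gradient on $\mathbb R^d$. Its conjugate has a $(12+1/L)$-Lipschitz gradient, so $\tilde f$ is $\frac1{13}$-strongly convex. Thus (2) holds with $\kappa=13L$ and every $A_i$ equal to $1/13$ times the identity.

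We have $\tilde f\le f$ on $X$. With $\Pi$ the projection onto $X$, the inequality $|x-w|\ge|\Pi x-w|$ for $w\in X$ gives $\tilde f(x)\ge f(\Pi x)-\Lambda^2/(2L)$ for all $x$. Hence a global minimizer $x$ of the smoothed instance satisfies $F^{\{s\}}(\Pi x)\le-\gamma/2$. By (S1), $\Pi x\in U_s$, which determines $s$.

Let $\pi(x)$ be the minimizing $w$ in the envelope of the unperturbed $f_0$. The map $\pi$ is continuous, so the sets $\tilde U_s=\pi^{-1}(U_s)$ are closed and disjoint. If $x\notin\bigcup_{s\in T}\tilde U_s$, then $\pi(x)$ is a local minimizer, and hence a global one, in the envelope of $f_0^T$. Thus $\tilde f_0^T(x)=\tilde f_0(x)$. The functions $\tilde f_0^T$ are convex and decrease as $T$ grows. Step 1 therefore applies with $\tilde U_s$ in place of $U_s$, and (S3) holds for the smooth instances.

*Step 4: parameters.* Taking $d=2$ and $m=1$ gives $N=2^{n-1}$, which proves (c). For (a) and (b), take $m=2^k$ and let $k\to\infty$. Then

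$$\log_2n=(1+o(1))k,\qquad\log_2N\ge(d-1)k^2,$$

while $\log_2\kappa$ and $\log_2(1/\varepsilon)$ are both $(2+o(1))k^2$. Hence $n=\kappa^{o(1)}$ and $N\ge\kappa^{(d-1)/2-o(1)}$, and the same relations hold with $1/\varepsilon$ in place of $\kappa$. Both assertions follow from (S3). ∎
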